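# A Short Proof of Correlation Recovery for Attributed Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of attributed graphs should reproduce the correlation between the labels of adjacent nodes. Robles-Granda, Tsai and Koyejo bound the probability that it does so, by way of partial derivatives, an optimization lemma and four tail estimates. We prove their theorem with one cross-multiplication and one interval for the number of edges, and obtain a smaller failure probability. The error radius printed in their theorem is miscalculated. We use the radius that their paper defines, and show that no smaller one is valid.

## 1 Introduction

In a graph with binary node labels, the mean square contingency coefficient $\phi$ measures how strongly the two ends of an edge agree. Robles-Granda, Tsai and Koyejo [1] judge a generative model by comparing the value of $\phi$ in the data with its value in a sampled graph. Their main result, *Correlation Recovery* [1, Theorem 1], bounds the probability that the two values are close.

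Their proof controls the fractions of $00$-edges and $11$-edges separately and then combines the two estimates. In the setting of the theorem, however, both fractions are functions of one random variable, the number of sampled edges. It is enough to confine that variable to an interval.

This note makes three contributions. We (1) prove the theorem without derivatives or intermediate lemmas; (2) reduce its failure probability to two exponential terms; and (3) correct the printed radius and show that the corrected value is optimal.

### 1.1 Problem Description

Consider an undirected graph with node labels in $\{0,1\}$. Number the edge types $00,01,11$ as $1,2,3$, and let $x_i$ be the fraction of edges of type $i$. We write $x=(x_1,x_3)$, with $x_2=1-x_1-x_3$ understood. The fraction of edge ends labeled $1$ is $p(x)=x_3+x_2/2$. For $0<p(x)<1$, the coefficient $\phi$ is the Pearson correlation

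$$\rho(x)=\frac{x_3-p(x)^2}{p(x)\,(1-p(x))}.\tag{1}$$

Let $\beta$ be the fixed vector of fractions of the input graph, and $\tilde\beta$ that of the sampled graph. Put $\rho_{IN}=\rho(\beta)$ and $\rho_{OUT}=\rho(\tilde\beta)$.

**Problem 1.** Given tolerances $\epsilon_1,\epsilon_3>0$ for the two fractions, find $\epsilon$ and $\delta$ such that $\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon)>1-\delta$.

A sample on which $\rho_{OUT}$ is undefined counts as a failure.

## 2 Preliminaries

**The sampling model.** The model has edge probabilities $\pi_1,\dots,\pi_\kappa$, and $n_j$ node pairs have probability $\pi_j$. The sampler draws $y_j\sim\mathrm{Bin}(n_j,\pi_j)$ edges from these pairs, and $\chi_{ij}$ of them have type $i$. Set

$$Y=\sum_j y_j,\qquad \mu=\mathbb E\,Y,\qquad C_i=\sum_j\chi_{ij},$$

so that $\tilde\beta_i=C_i/Y$. For $i\in\{1,3\}$, set

$$a_i=\frac{C_i}{\beta_i-\epsilon_i},\qquad b_i=\frac{C_i}{\beta_i+\epsilon_i}.$$

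Finally, let $p=p(\beta)$ and $\Delta p=(\epsilon_3-\epsilon_1)/2$.

The proof in [1] works under the following conditions, which we state explicitly.

**Assumption 1** *(Fixed totals).* The $y_j$ are independent, and $C_1,C_3$ are not random.

Fixed totals are the "deterministic case" to which [1] restricts the proof of its Theorem 1. Independence serves only to justify the Chernoff bound, there and here.

**Assumption 2** *(Range of the parameters).* We have $0<p+\Delta p<1$ and, for $i\in\{1,3\}$,

$$0<\epsilon_i<\beta_i,\qquad b_i<\mu<a_i\le 2\mu .$$

In [1] the last condition is imposed by writing the thresholds as $(1+\xi)\mu$ and $(1-\xi')\mu$ with $\xi,\xi'\in(0,1)$. The part $b_i<\mu<a_i$ says that $|C_i/\mu-\beta_i|<\epsilon_i$, and it cannot be dropped (Section 4). The rest says that the tolerances are small. For instance, $\epsilon_i\le\beta_i/3$ gives $a_i\le2b_i<2\mu$.

**The Chernoff bound** [2, Theorems 2.1 and 2.8]. If $Y$ is a sum of independent Bernoulli variables with mean $\mu>0$, then for $0\le t\le\mu$,

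$$\Pr(Y\ge\mu+t)\le e^{-3t^2/(8\mu)}\le e^{-t^2/(3\mu)},\qquad \Pr(Y\le\mu-t)\le e^{-t^2/(2\mu)}.\tag{2}$$

This is the only outside result we use. Its standard proof is recalled in the Appendix.

## 3 Main Results – Correlation Recovery

**Notation.** Let $\beta^\pm=(\beta_1\pm\epsilon_1,\ \beta_3\pm\epsilon_3)$ be the upper and lower corners of the tolerance box. By (1),

$$\rho(\beta^\pm)=\frac{\beta_3\pm\epsilon_3-(p\pm\Delta p)^2}{(p\pm\Delta p)(1-p\mp\Delta p)}.$$

Define

$$\epsilon^+=\rho(\beta^+)-\rho(\beta),\qquad \epsilon^-=\rho(\beta)-\rho(\beta^-),\qquad \epsilon=\max(\epsilon^+,\epsilon^-).\tag{3}$$

**Theorem 1** (Correlation Recovery). *Under Assumptions 1 and 2, for any model and sampler,*

$$\Pr\big(|\rho_{IN}-\rho_{OUT}|<\epsilon\big)>1-\delta,\qquad \delta=\tau_1+\tau_3+\tau_1\tau_3,$$

*where*

$$\tau_i=e^{-(a_i-\mu)^2/(3\mu)}+e^{-(\mu-b_i)^2/(2\mu)}.$$

*More precisely, let $a=\min(a_1,a_3)$ and $b=\max(b_1,b_3)$, and put $u=e^{-(a-\mu)^2/(3\mu)}$ and $\ell=e^{-(\mu-b)^2/(2\mu)}$. Then*

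$$\Pr\big(-\epsilon^-<\rho_{OUT}-\rho_{IN}<\epsilon^+\big)\ \ge\ 1-u-\ell.\tag{4}$$

*Remark 1 (The printed statement).* The statement in [1] writes $\mu=\sum_j y_j$, while its proof uses the expectation, as we do. It also numbers the two terms $\tau_i$ as $1,2$, while we number them by the tolerances $\epsilon_1,\epsilon_3$ that it specifies.

The radius needs an actual correction. In [1], $\epsilon$ is defined as the largest deviation of $\rho$ over the tolerance box, and the proof of Lemma 3 there writes it exactly as in (3). The simplification that follows discards $\epsilon^-$ and loses the term $\epsilon_3$ in the numerator of $\rho(\beta^+)$. The resulting formula vanishes when $\epsilon_1=\epsilon_3$, so the theorem is false with that formula. Proposition 1 below shows that (3) is the smallest valid radius.

### 3.1 Proof of Theorem 1

Substituting $x_3=p(x)-x_2/2$ in (1) and splitting into partial fractions gives

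$$\rho(x)=1-\frac{x_2}{2p(x)(1-p(x))}=1-\frac{x_2}{2x_1+x_2}-\frac{x_2}{2x_3+x_2}.\tag{5}$$

Suppose that $b<Y<a$. Since $\tilde\beta_i=C_i/Y$, this says that

$$\beta_i^-<\tilde\beta_i<\beta_i^+\qquad\text{for both } i=1 \text{ and } i=3.$$

Let $(x,x')$ be either $(\beta^-,\tilde\beta)$ or $(\tilde\beta,\beta^+)$. In both cases $0<x_i<x_i'$ for $i\in\{1,3\}$, so $x_2'<x_2$. Also $x_2\ge0$, and therefore $x_2'x_i<x_2x_i\le x_2x_i'$. This is the cross-multiplied form of

$$\frac{x_2'}{2x_i'+x_2'}<\frac{x_2}{2x_i+x_2}.$$

All denominators are positive; at $\beta^+$ this is the condition $0<p+\Delta p<1$. By (5) we get $\rho(x)<\rho(x')$. Hence $b<Y<a$ implies

$$\rho(\beta^-)<\rho_{OUT}<\rho(\beta^+),$$

which is the event in (4).

By Assumption 2, both $a-\mu$ and $\mu-b$ lie in $(0,\mu]$. So (2) gives $\Pr(Y\ge a)\le u$ and $\Pr(Y\le b)\le\ell$, and (4) follows. Finally, $u$ and $\ell$ are two of the four positive summands of $\tau_1+\tau_3$, so $u+\ell<\delta$. $\square$

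*Remark 2.* The totals $C_1,C_3$ were used only on the event $b<Y<a$. The sampler may behave arbitrarily elsewhere, for example when $Y$ is too small to meet them.

## 4 Evaluation of the Bound

This section shows that Theorem 1 gives up nothing in the radius or in the confidence level. It is not needed for the proof above, and its own proofs are in the Appendix.

### 4.1 The Radius

**Proposition 1** (Optimality). *Fix $\beta$ and tolerances with $0<\epsilon_i\le\beta_i/3$ and $\epsilon_1+\epsilon_3<\beta_2$.*

*(a) For every $\epsilon'<\epsilon$, there is a sequence of models satisfying Assumptions 1 and 2 along which $\delta\to0$ and $\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon')\to0$.*

*(b) If the condition $b_i<\mu<a_i\le2\mu$ is removed, there is such a sequence for $\epsilon'=\epsilon$ too.*

The lower corner can determine the radius, however small the tolerances are. If $\beta_1=\beta_3$ and $h=\epsilon_3-\epsilon_1\neq0$, then (5) gives

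$$\epsilon^--\epsilon^+=\frac{4\beta_2h^2}{1-h^2}>0 .$$

Restoring the lost $\epsilon_3$ alone would therefore not repair the printed formula.

### 4.2 The Confidence Level

The last line of the proof in [1] subtracts the product of the $\tau_i$, although the theorem adds it. Subtraction is what independence of the two tolerance events would give, but both events are determined by $Y$. The theorem concerns small $\delta$, and in that regime our argument yields this stronger form as well.

**Corollary 1.** *If $\tau_1,\tau_3\le1/6$, then Theorem 1 holds with $\delta=\tau_1+\tau_3-\tau_1\tau_3$.*

## 5 Related Work

The closest work is [1], and we know of no other proof of its theorem. The tolerance box, its translation into thresholds for $Y$, and the use of the Chernoff bound all come from there. That proof also differentiates $\rho$ in both variables to obtain monotonicity on a partially ordered set, and maximizes the deviation in a separate lemma. It then estimates four tails and combines two dependent events. Here one cross-multiplication replaces both lemmas. Intersecting the intervals first removes two of the tail estimates and the combination step.

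Identity (5) is known. For binary labels, $\phi$ is Newman's assortativity coefficient [3], and Cinelli et al. [4] give the first form in (5) in terms of edge counts. The second form is a difference of two conditional probabilities, as in the indices of Youden [5] and Bergstrom [6]. Wang and Erosheva [7] derive an equivalent expression when comparing the coefficients of Newman and Bergstrom. Monotonicity of assortativity under the addition and removal of edges is studied by Platonov et al. [8].

## 6 Discussion and Conclusion

With fixed totals of $00$-edges and $11$-edges, correlation recovery follows from the concentration of the number of edges. This gives the theorem of [1] with the optimal radius, separate bounds on overshoot and undershoot, and a smaller failure probability. The exchangeability assumptions of [1] play no part. We have not treated the variant with a random target correlation that appears in the appendix of [1].

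## References

[1] P. Robles-Granda, K. Tsai and O. Koyejo. Goodness-of-fit of attributed probabilistic graph generative models. MLoG@WSDM, 2023. arXiv:2308.03773.

[2] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[3] M. E. J. Newman. Mixing patterns in networks. *Physical Review E* 67, 026126, 2003.

[4] M. Cinelli, L. Peel, A. Iovanella and J.-C. Delvenne. Network constraints on the mixing patterns of binary node metadata. arXiv:1908.04588.

[5] W. J. Youden. Index for rating diagnostic tests. *Cancer* 3(1):32–35, 1950.

[6] T. C. Bergstrom. The algebra of assortative encounters and the evolution of cooperation. *International Game Theory Review* 5(3):211–228, 2003.

[7] Y. S. Wang and E. A. Erosheva. On the relationship between set-based and network-based measures of gender homophily in scholarly publications. arXiv:1610.09026.

[8] O. Platonov, D. Kuznedelev, A. Babenko and L. Prokhorenkova. Characterizing graph datasets for node classification: homophily–heterophily dichotomy and beyond. arXiv:2209.06177.

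## 7 Appendix

### 7.1 Supplementary Proofs

*Proof of (2).* Independence and $1+z\le e^z$ give

$$\mathbb E\,e^{s(Y-\mu)}\le e^{\mu(e^s-1-s)}.$$

For $s\le0$ we have $e^s-1-s\le s^2/2$. For $0\le s\le3/4$ we have $e^s-1-s\le\frac{s^2}{2}\sum_{k\ge0}(s/3)^k\le 2s^2/3$. Apply Markov's inequality with $s=-t/\mu$ for the lower tail and $s=3t/(4\mu)$ for the upper tail. $\square$

*Proof of Proposition 1.* Take a rational $x$ with $x_1,x_2,x_3>0$, and let $n\to\infty$ through integers for which every $nx_i$ is an integer. On sufficiently many nodes of each label, draw edges independently with the following probabilities:

- $1$ on $nx_1$ pairs of type $00$ and on $nx_3$ pairs of type $11$;
- $1/2$ on $2nx_2$ pairs of type $01$;
- $0$ on all other pairs.

Assumption 1 holds, with $C_i=nx_i$ for $i\in\{1,3\}$ and $\mu=n$. Since $Y/n\to1$ in probability, $\rho_{OUT}\to\rho(x)$ in probability. If $x_i\ne\beta_i\pm\epsilon_i$ for $i\in\{1,3\}$, each exponent in $\tau_1,\tau_3$ is a fixed negative multiple of $n$, so $\delta\to0$.

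Let $\beta^*\in\{\beta^+,\beta^-\}$ be a corner that attains the maximum in (3). All three of its fractions are positive.

For (a), choose $x$ in the open tolerance box, so close to $\beta^*$ that $|\rho(x)-\rho_{IN}|>\epsilon'$. Then $b_i<\mu<a_i\le2b_i<2\mu$, so Assumption 2 holds, and the probability in question tends to $0$.

For (b), choose $x$ slightly beyond $\beta^*$ in both coordinates. The comparison in Section 3.1 gives $|\rho(x)-\rho_{IN}|>\epsilon$, and the probability again tends to $0$. $\square$

*Proof of Corollary 1.* Use the first upper-tail bound in (2) in Section 3.1. The failure probability is then at most $u^{9/8}+\ell$. Since $u,\ell\le1/6$,

$$u^{1/8}\le6^{-1/8}<\tfrac56\le1-\ell .$$

The success probability therefore exceeds $1-u(1-\ell)-\ell=(1-u)(1-\ell)$.

If $u$ and $\ell$ are summands of different $\tau_i$, this product is at least $(1-\tau_1)(1-\tau_3)$. If they are the two summands of the same $\tau_i$, it is at least $1-\tau_i\ge(1-\tau_1)(1-\tau_3)$. $\square$
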